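\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\od}{odds}

\title{EM and the Lee--Seung Updates Can Take\\ Doubly Exponential Time, Even with Two Topics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
EM for probabilistic latent semantic analysis and the Lee--Seung updates for Kullback--Leibler nonnegative matrix factorization improve their common objective monotonically. We show that neither method approaches a stationary point in polynomial time, or even in singly exponential time. For a sparse count matrix with $N$ tokens, two topics and a standard random initialization, both methods need $2^{2^{\Omega(N/\log^2N)}}$ iterations to reach an approximate KKT point, with probability arbitrarily close to one. Throughout this period the log-likelihood stays $\Omega(N/\log^2N)$ below the value to which the same run converges. The logarithms disappear if the initial entries are bounded away from zero and infinity. With small pseudo-counts, in contrast, EM reaches an approximate KKT point in polynomially many steps.
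\end{abstract}

\section{Introduction}

Fitting a table of counts by a mixture of rank-one distributions is a basic task in unsupervised learning. It appears as latent class analysis, as probabilistic latent semantic analysis (PLSA)~\cite{hofmann}, and as nonnegative matrix factorization (NMF) under the Kullback--Leibler divergence~\cite{ls99,gg}. The classical solvers are the EM algorithm~\cite{dlr} and the multiplicative updates of Lee and Seung~\cite{ls01}. The problem is non-convex, so one does not expect a global optimum. One does expect a local method to satisfy the first-order (KKT) conditions approximately after a reasonable number of steps.

Both solvers multiply each parameter by a positive factor, so a very small parameter responds slowly to a large gradient. It is therefore easy to slow them down by starting extremely close to the boundary. Such examples say little about ordinary use, where the initial entries are independent random numbers of comparable size.

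This leaves a basic question. \emph{From a random start, do EM and the Lee--Seung updates reach an approximate KKT point in a number of steps polynomial in the size of the data and the inverse accuracy?} We show that they do not. They can drive their own parameters so close to the boundary that doubly exponentially many steps are needed, already at rank two.

\subsection{Related Work}

The classical convergence theory of EM is asymptotic and assumes that the iterates stay in the interior of the parameter space~\cite{wu}. Finesso and Spreij~\cite{fs} analyze the iteration studied here as an alternating minimization. Kunstner, Kumar and Schmidt~\cite{kks} prove an $O(1/t)$ rate for EM in exponential families, where stationarity is measured by the divergence between successive iterates. Near the boundary that quantity can be tiny while the KKT conditions fail badly. Stalling of multiplicative updates has been observed numerically~\cite{gz,ck}, and several modifications are designed to prevent it~\cite{lin,ck,th}.

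Among negative results, the closest is that of Chen, Li and So~\cite{cls}. They show that Bregman proximal methods can be held near a non-stationary point for any prescribed number of steps, by choosing a starting point that depends on that number. Lloyd's algorithm can take $2^{\Omega(n)}$ steps on $n$ points, with many clusters and a chosen initialization~\cite{vattani}. For Gaussian mixtures, EM can converge to bad local maxima~\cite{jin} or at slow polynomial rates~\cite{dwivedi}, and gradient EM can spend exponential time in certain flat regions~\cite{xfd}. We know of no earlier superpolynomial lower bound on the time that randomly initialized EM or Lee--Seung updates need to reach approximate stationarity.

Our proof uses a mechanism from lower bounds for gradient descent: waiting near one saddle shrinks the coordinate needed to leave the next. It is due to Du et al.~\cite{du}, and Zuo~\cite{zuo} gave a planar version. In those constructions each waiting time is a constant multiple of the previous one. Li et al.~\cite{li} obtain superlinear growth of successive waiting times for softmax policy gradient. Here the waiting times are squared.

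\subsection{Summary of Results}

For every large $n$ we construct a matrix with $O(n)$ nonzero integer entries and total count $N=O(n\log^2n)$. With probability $1-\delta$, neither method reaches an approximate KKT point in its first $2^{2^n}$ steps. In all but the first $O(\log n)$ of these steps, some multiplicative update factor exceeds $2$. After these steps the run still improves its log-likelihood by at least $n/288$. If the initial entries are, for example, uniform on $[1,2]$, then $N=O(n)$, so the remaining improvement is a constant per token.

Section 2 describes the instance and the reason for the slowdown. Section 3 proves the result, which is stated formally as Theorem~\ref{thm:main}. Section 4 shows that pseudo-counts remove the slowdown.

\section{Main Result and Proof Idea}

Let $V$ be a nonnegative integer matrix with row set $I$, column set $J$, total count $N$, and no zero row or column. For nonnegative arrays put $\KL(A\|B)=\sum(A\log(A/B)-A+B)$. The objective is
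\[
D=\KL(V\|P),\qquad P=WH,\qquad W\in\mathbb R_{\ge0}^{I\times r},\quad H\in\mathbb R_{\ge0}^{r\times J}.
\]
The indices $a=1,\dots,r$ are called \emph{topics}. Define
\[
Q_{ija}=W_{ia}H_{aj},\qquad R_{ija}=V_{ij}\,Q_{ija}/P_{ij}.
\]
An omitted index is summed over, so $Q_{ia}=\sum_jQ_{ija}$ and $Q_a=\sum_{ij}Q_{ija}$. We view $V$ as a weighted bipartite graph whose \emph{nodes} are the rows and columns. For a node $u$ put $g_{ua}=R_{ua}/Q_{ua}$.

Both algorithms start from positive factors and use exact arithmetic. Step $t$ takes time $t$ to time $t+1$.
\begin{itemize}
\item \textbf{EM} replaces $Q_{ija}$ by $R_{ia}R_{ja}/R_a$.
\item \textbf{Lee--Seung} replaces $W_{ia}$ by $W_{ia}g_{ia}$ at even steps, and $H_{aj}$ by $H_{aj}g_{ja}$ at odd steps. (For the opposite order, transpose $V$.)
\end{itemize}
After the first step $\sum P_{ij}=N$. From then on $D$ equals, up to a constant, the negative log-likelihood of the $N$ tokens under $P/N$.

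\begin{definition}
The \emph{KKT residual} is $\res=\max_{u,a}g_{ua}-1$.
\end{definition}

This is the violation of the first-order conditions in a form that does not depend on how the scale is split between $W$ and $H$. Indeed,
\[
\partial D/\partial W_{ia}=(1-g_{ia})\textstyle\sum_jH_{aj},
\]
and similarly for $H$, so a KKT point must have all $g_{ua}\le1$. When $\sum P_{ij}=N$ we have $\sum_{ia}Q_{ia}(g_{ia}-1)=0$. Hence $\res\ge0$, and a small residual also gives approximate complementary slackness.

\subsection{High-level Construction of the Count Matrix}

Take $r=2$. The matrix is built in five steps.

\textbf{Step 1. A heavy cell.} A \emph{cell} is a row and a column joined by a large count. One isolated cell holds almost all the tokens. It determines the overall proportions of the two topics.

\textbf{Step 2. Light cells.} We add several much lighter cells. Each of them commits to one topic within a bounded number of steps. The heavy cell commits far more slowly, say to topic 2. So the topics have comparable mass for a while, and afterwards topic 1 is rare.

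\textbf{Step 3. A path.} We attach a long path of unit counts to a light cell, called the \emph{source}. A rare topic explains a sparse path much better than a common one does. If the source belongs to topic 1, then once topic 1 is rare the KKT conditions require it to occupy the whole path.

\textbf{Step 4. Tethers.} We join every path node to a second light cell, called the \emph{sink}. If the sink belongs to topic 2, it nearly removes topic 1 from the path during the early period. Topic 1 must then regain the path one node at a time.

\textbf{Step 5. Copies.} The random start decides which topic each cell receives. We use a constant number of copies of the source, sink and path, so that one copy is likely to have the required pattern.

\subsection{Doubly Exponential Time Needed to Cross the Path}

This subsection is heuristic. Let $\ell_k$ be minus the logarithm of the odds of topic 1 at the $k$-th path node, and let $\beta$ be the overall odds of topic 1. When $\ell_k$ is large, an update is roughly
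\[
\ell_k\ \leftarrow\ \ell_k+\min\{\ell_{k-1},\ell_{k+1},\ell_{\rm sink}\}-\log(1/\beta).
\]
The value $\ell_{\rm sink}$ grows at least linearly in time. Suppose that $\ell_k,\ell_{k+1},\dots$ are at least of order $T_k$ for about $T_k$ steps. Each of these steps adds order $T_k$ to $\ell_{k+1}$, which therefore reaches order $T_k^2$. But $\ell_{k+1}$ can fall by only $\log(1/\beta)$ per step. Thus $T_{k+1}\approx T_k^2/\log(1/\beta)$, and $n$ nodes give a delay of $2^{2^{\Omega(n)}}$.

\section{Proofs}

Fix $\delta\in(0,1)$ and a distribution $\mu$ on $(0,\infty)$ with bounded density and finite mean. Examples are the uniform distribution on $(0,1)$ and the absolute value of a Gaussian. The initial entries of $W$ and $H$ are independent with law $\mu$. Constants depend only on $\delta$ and $\mu$.

\subsection{Detailed Construction}

The parameters are integers $n,K\ge1$ and $f\ge2$, and numbers $\lambda,\kappa\in(0,1)$ with integer reciprocals. Put
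\[
m=3n+1,\qquad b=m(f+1)/\kappa .
\]
A \emph{gadget} consists of the following parts.
\begin{itemize}
\item Two light cells, the source and the sink. Each is a row and a column joined by an edge of weight $b$. Let $v_0$ be the row of the source.
\item \emph{Path nodes} $v_1,\dots,v_m$, where $v_k$ is a column for odd $k$ and a row for even $k$, and edges $v_{k-1}v_k$ of weight $1$ for $1\le k\le m$.
\item For each path node, a \emph{tether} of weight $f$ to the sink node on the opposite side.
\end{itemize}
The path edges and tethers of a gadget have total weight $\kappa b$. The matrix $V$ is the disjoint union of $K$ gadgets and one isolated edge, the heavy cell, of weight $(1/\lambda-1)Kb(2+\kappa)$. Thus
\begin{equation}\label{eq:size}
N=Kb(2+\kappa)/\lambda ,
\end{equation}
and the gadgets hold a fraction $\lambda$ of the tokens.

Write $\od(x)=x/(1-x)$, and let $d_u$ be the weighted degree of $u$. For an edge $uv$ and a node $u$ define
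\[
p_{uv}=\frac{Q_{uv1}}{P_{uv}},\qquad E_{uv}=\od(p_{uv}),\qquad
x_u=\frac{R_{u1}}{d_u}=\sum_v\frac{V_{uv}}{d_u}p_{uv},\qquad y_u=\frac{Q_{u1}}{d_u},\qquad \bar x=\frac{R_1}{N}.
\]
The values $p$ and $E$ of a cell are those of its edge. For the heavy cell we write $p_*$ and $E_*$. By construction,
\begin{equation}\label{eq:close}
|\bar x-p_*|\le\lambda,\qquad |x_u-p|\le\kappa\quad\text{for each node $u$ of a light cell with value $p$.}
\end{equation}

A node is \emph{active} at a step if its side is updated. Under EM all nodes are active. Under either method, each node is active in at least one of any two consecutive steps. Put $\sigma=1$ for EM and $\sigma=2$ for Lee--Seung. Define
\[
o_u(0)=\frac{Q_{u1}(0)}{Q_{u2}(0)},\qquad
o_u(t+1)=\begin{cases}\od(x_u(t))&\text{if $u$ is active at step $t$},\\ o_u(t)&\text{otherwise.}\end{cases}
\]
We call $o_u$ the \emph{odds} of $u$. Let $\beta(t)=Q_1(0)/Q_2(0)$ for $t<\sigma$, and $\beta(t)=\od(\bar x(t-\sigma))$ for $t\ge\sigma$.

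\begin{lemma}\label{lem:odds}
Both methods have the following properties.
\begin{enumerate}
\item[(a)] $E_{uv}(t)=o_u(t)o_v(t)/\beta(t)$. Moreover, if $t\ge\sigma$ and $u$ is active at step $t-1$, then
\begin{equation}\label{eq:Q}
Q_{uva}(t)=R_{ua}(t-1)\,R_{va}(t-\sigma)/R_a(t-\sigma)
\end{equation}
for every $v$ on the opposite side.
\item[(b)] If $u$ is active at step $t-1$, then $y_u(t)=x_u(t-1)$ and $\res(t)\ge|x_u(t)-x_u(t-1)|$.
\item[(c)] If $u$ is active at step $t$, then
\begin{equation}\label{eq:jensen}
o_u(t+1)\le\frac{o_u(t)}{\beta(t)}\sum_v\frac{V_{uv}}{d_u}\,o_v(t).
\end{equation}
If in addition $u$ is a path node tethered to $s$, then
\begin{equation}\label{eq:tether}
o_u(t+1)\le\frac2f+\frac{2\,o_u(t)\,o_s(t)}{\beta(t)}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We always have $Q_{ija}=Q_{ia}Q_{ja}/Q_a$. A Lee--Seung row step therefore produces $R_{ia}Q_{ja}/Q_a$, and a column step is symmetric. Under both methods, $Q_a(t+1)=R_a(t)$ and $Q_{ua}(t+1)=R_{ua}(t)$ for active $u$. This gives \eqref{eq:Q}. Dividing the formula for topic 1 by that for topic 2 gives the expression for $E_{uv}$. For $t<\sigma$, use the formulas in the first two sentences instead of \eqref{eq:Q}.

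In (b), we have $g_{u1}(t)=x_u(t)/x_u(t-1)$ and $g_{u2}(t)=(1-x_u(t))/(1-x_u(t-1))$. One of them is at least $1+|x_u(t)-x_u(t-1)|$.

The map $E\mapsto E/(1+E)$ is concave and increasing. Jensen's inequality gives $\od(x_u)\le\sum_v(V_{uv}/d_u)E_{uv}$, which is \eqref{eq:jensen}. A path node has degree at most $f+2$, so $1-x_u\ge\frac{f}{f+2}\cdot\frac1{1+E_{us}}$. Hence $1+\od(x_u)\le(1+2/f)(1+E_{us})$, which gives \eqref{eq:tether}.
\end{proof}

We also need the standard descent inequality (see~\cite{fs,kks}).

\begin{lemma}\label{lem:descent}
Let $Q=Q(t)$ and $Q^+=Q(t+1)$. Then
\[
D(t)-D(t+1)\ \ge\ \KL(Q^+\|Q)\ \ge\ \sum_{i\in I}\sum_a\Big(\sqrt{Q^+_{ia}}-\sqrt{Q_{ia}}\Big)^2,
\]
and the same holds with columns in place of rows.
\end{lemma}

\begin{proof}
By Jensen's inequality, $D(t)-D(t+1)\ge\sum_{ija}\big(R\log(Q^+/Q)-Q^++Q\big)$. The function $\log(Q^+/Q)$ is a sum of functions of $(u,a)$, one for each active side. The arrays $R$ and $Q^+$ have the same marginals on these pairs, so we may replace $R$ by $Q^+$. The second inequality follows from the log-sum inequality and $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$.
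\end{proof}

\subsection{Proof of Main Theorem}

The first lemma describes the opening steps from a random start.

\begin{lemma}\label{lem:start}
There are constants $K$, $t_0\ge3$, $C_0$, $\lambda_0>0$ and $c\in(0,1/4]$, with $1/c$ an integer, for which the following holds with $\eta=c/5000$. Suppose $\lambda,\kappa\le\lambda_0$ and $n$ is large. Then with probability at least $1-\delta/2$, after possibly exchanging the two topics, there is a set $S$ consisting of a fraction $\phi$ of the light cells such that:
\begin{enumerate}
\item[(a)] At times $t_0-2$ and $t_0-1$, every cell of $S$ has $p\ge1-\eta$, and $c\le p_*\le\phi-c$.
\item[(b)] Some gadget has its source in $S$ and has a sink with $p\le\eta$ at these two times.
\item[(c)] For $0\le t\le t_0$, every cell node has $o_u(t)/\beta(t)\le C_0$. For $1\le t\le t_0$, $\res(t)\ge1/C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ be the vector consisting of $\beta(0)$ and the initial odds of all cell nodes. For fixed $K$, the law of large numbers shows that $\sum_iW_{i1}/\sum_iW_{i2}$ and $\sum_jH_{1j}/\sum_jH_{2j}$ tend to $1$ in probability as $n\to\infty$. So $\xi$ converges in law to a vector $\xi^\infty$ in which $\beta(0)=1$ and the odds are i.i.d.\ with a continuous distribution.

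Consider the \emph{ideal system} on the cells, in which the two differences in \eqref{eq:close} are set to zero. By Lemma~\ref{lem:odds}(a), each cell then obeys
\[
E(t)=E(t-1)\,E(t-\sigma)/E_*(t-\sigma)\qquad(t\ge\sigma).
\]
In particular $p_*$ has a constant value $p^\circ$ from time $\sigma-1$ on. For a light cell, $\zeta(t)=\log(E(t)/E_*(t))$ satisfies $\zeta(t)=\zeta(t-1)+\zeta(t-\sigma)$.

Give a cell with row $i$ and column $j$ the \emph{score} $\log o_i(0)+\theta\log o_j(0)$, where $\theta=1$ for EM and $\theta=(1+\sqrt5)/2$ for Lee--Seung. Let $\Delta=\Delta_1+\theta\Delta_2$ be the score of a light cell minus that of the heavy cell, split into its row and column parts. For EM, $\zeta(t)=2^t\Delta$. For Lee--Seung, $\zeta(0)=\Delta_1+\Delta_2$ and $\zeta(1)=\Delta_1+2\Delta_2$, so $\zeta(t)=\theta^{t+1}\Delta/\sqrt5+O(\theta^{-t})$. Thus the cell has $p\to1$ if $\Delta>0$ and $p\to0$ if $\Delta<0$, locally uniformly in $\xi$.

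Let $G$ be the set of $\xi$ for which the ideal system satisfies these conditions:
\begin{enumerate}
\item[(i)] Every light cell has $\Delta\ne0$.
\item[(ii)] $2Kp^\circ$ is not an integer.
\item[(iii)] $o_u(t)\ne\beta(t)$ for all $t\ge1$ and all nodes $u$ of light cells.
\item[(iv)] Both $(+,-)$ and $(-,+)$ occur as the signs of $\Delta$ at the source and sink of a gadget.
\end{enumerate}
The set $G$ is open, because under (i) only finitely many of the conditions in (iii) matter locally. Conditions (i)--(iii) hold almost surely for $\xi^\infty$. Indeed, each excludes countably many level sets of linear forms in the logarithms of the odds, and these forms are nonconstant. In (iii), the coefficient of $\log o_u(0)$ is positive. The scores are i.i.d.\ and continuous, so (iv) fails with probability at most $2\int_0^1(1-q(1-q))^K\,dq$. Choose $K$ to make this less than $\delta/2$.

Now choose an open set $G'$, with compact closure in $G$, such that $\Pr(\xi^\infty\in G')>1-\delta/2$. Then $\Pr(\xi\in G')\ge1-\delta/2$ for large $n$. Let $S$ be the set of light cells whose value tends to $1$. By compactness and (ii), we can choose $c$ so that $p^\circ\in[2c,1-2c]$ and $|\phi-p^\circ|\ge2c$ on $G'$. If $\phi<p^\circ$, exchange the topics, which replaces $S$ by its complement. By (iv), a suitable gadget exists in either case. For a large enough constant $t_0$, the ideal system satisfies (a) and (b) with uniform slack on $G'$.

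Let $u$ be a node of a light cell that is active at step $t-1$, and let $u'$ be the other node of that cell. In the ideal system,
\[
\od(x_u(t))=\od(x_u(t-1))\,o_{u'}(t)/\beta(t).
\]
By (iii) and compactness, $|x_u(t)-x_u(t-1)|$ is bounded away from zero for $1\le t\le t_0$. The odds of the cell nodes and $\beta$ stay in a compact subset of $(0,\infty)$ up to time $t_0$.

Finally, by \eqref{eq:close}, the true cell variables follow the same continuous recursion with errors at most $\lambda$ and $\kappa$ per step, whatever the path nodes do. Up to time $t_0$ they converge to the ideal ones as $\lambda,\kappa\to0$, uniformly on $G'$. Taking $\lambda_0$ small and using Lemma~\ref{lem:odds}(b) proves the lemma. Each constant can be chosen to serve both methods.
\end{proof}

We now fix the remaining parameters. Define the constants
\[
f=\frac{4000}{c},\qquad \omega=\frac1{2f+4},\qquad \gamma=\frac{c\,\omega^2}{3000}.
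\]
For a multiple $T$ of $4$, put
\[
\lambda=\frac{c}{8T},\qquad \kappa=\frac{c\lambda}{2000},\qquad L=\log\frac2{c\lambda}.
\]
Suppose that all initial odds lie in $[1/\rho,\rho]$. We take $T\ge8\log_2\rho+C_1$, where the constant $C_1$ is large enough to ensure
\begin{gather}
\lambda\le\min\{\lambda_0,\eta,\gamma/2\},\qquad e^{-T}\le\kappa,\qquad T\ge64(L+1),\label{eq:T1}\\
(T/4-t_0-1)/2\ \ge\ \log_2\big(f\rho\,(1+2C_0)^{t_0}\big).\label{eq:T2}
\end{gather}
The next five lemmas are deterministic. They assume this bound on the initial odds and the conclusions of Lemma~\ref{lem:start}. The words source, sink and path refer to the gadget in Lemma~\ref{lem:start}(b).

\begin{lemma}\label{lem:heavy}
For all $t\ge t_0-2$, every cell of $S$ has $p\ge1-\eta$, and $e^{-L}\le\bar x(t)\le1-c/2$. Furthermore:
\begin{enumerate}
\item[(a)] $\bar x(t)\ge c/2$ for $t_0-2\le t\le T$.
\item[(b)] There is $t_1=O(T)$ such that $\bar x(t)\le\gamma$ for all $t\ge t_1-2$.
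\item[(c)] If $t\ge t_0$ and $\bar x(t-1)>\gamma$, then $\res(t)\ge\gamma c^2\lambda/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show by induction that the cells of $S$ have $p\ge1-\eta$ and that $p_*\le\phi-c$. Whenever this holds, the weighted average of $p$ over all gadget edges is at least $\phi-\eta-\kappa\ge p_*+c/2$. Therefore
\begin{equation}\label{eq:xbar}
p_*+c\lambda/2\ \le\ \bar x\ \le\ p_*+\lambda\ \le\ 1-c/2 .
\end{equation}
Let $t\ge t_0$ and assume the claim at times $t-1$ and $t-2$. Then $\beta(t)\le2/c$. Both nodes of a cell in $S$ have odds at least $\od(1-2\eta)\ge1/(4\eta)$. So that cell has $E(t)\ge c/(32\eta^2)\ge1/\eta$. For the heavy cell, \eqref{eq:xbar} gives
\begin{equation}\label{eq:heavy}
\frac{E_*(t-1)}{E_*(t)}=\frac{\od(\bar x(t-\sigma))}{\od(p_*(t-\sigma))}\ \ge\ 1+\frac{c\lambda}2 .
\end{equation}
Thus $p_*$ decreases, which completes the induction. The bounds on $\bar x$ follow from \eqref{eq:xbar}.

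The derivative of $\log\od$ on $[c/2,1-c/2]$ is at most $4/c$. As long as $p_*(t-\sigma)\ge c/2$, the logarithm of the ratio in \eqref{eq:heavy} is thus at most $4\lambda/c=1/(2T)$. By induction, $E_*(t)\ge e^{-1/2}\od(c)\ge\od(c/2)$ up to time $T$. This proves (a).

By \eqref{eq:heavy}, $p_*\le\gamma/2$ after $O(1/\lambda)=O(T)$ steps. Since $\lambda\le\gamma/2$, part (b) follows.

In (c) we have $p_*(t-1)\ge\gamma/2$. Apply Lemma~\ref{lem:odds}(b) to a node of the heavy cell that is active at step $t-1$:
\[
\res(t)\ge p_*(t-1)-p_*(t)=p_*(t-1)\,(1-p_*(t))\Big(1-\frac{E_*(t)}{E_*(t-1)}\Big)\ge\frac\gamma2\cdot c\cdot\frac{c\lambda}4 .\qedhere
\]
\end{proof}

In particular, $\beta(t)\ge e^{-L}$ for all $t\ge t_0$, and $\beta(t)\ge c/2$ for $t_0\le t\le T$. During this early period the sink suppresses topic 1 on the path.

\begin{lemma}\label{lem:suppress}
For all $t\ge T/2$, the path nodes have odds at most $1$ and the sink nodes have odds at most $e^{-t}$. For $T/2\le t\le T$ and $k\ge2$, we have $o_{v_k}(t)\le e^{-t}$.
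\end{lemma}

\begin{proof}
Let $t_0\le t\le T$. If the sink has $p\le\eta$ at times $t-1$ and $t-2$, then its nodes have odds at most $\od(2\eta)\le4\eta$ at time $t$. It then has $E(t)\le32\eta^2/c\le\eta$. By induction, the sink nodes have odds at most $4\eta$ throughout $[t_0,T]$.

Whenever both sink nodes $s$ satisfy $o_s/\beta\le1/8$, inequality \eqref{eq:tether} gives
\begin{equation}\label{eq:halve}
o_u(t+1)\le2/f+o_u(t)/4\le\max\{4/f,\ o_u(t)/2\}
\end{equation}
for every active path node $u$. This applies throughout $[t_0,T]$. By \eqref{eq:tether} and Lemma~\ref{lem:start}(c), $o_u(t_0)\le(1+2C_0)^{t_0}\rho$. So by \eqref{eq:T2}, every path node has odds at most $4/f$ on $[T/4,T]$.

Now apply \eqref{eq:jensen} at a step $t\in[T/4,T]$. The odds of an active sink node are multiplied by at most $(4\eta+\kappa)/(c/2)\le1/500$. For $k\ge2$, all neighbors of $v_k$ have odds at most $4/f$. So when $v_k$ is active, its odds are multiplied by at most $(4/f)/(c/2)=1/500$. For $t\ge T/2$, each node is active at least $(t-T/4-1)/2\ge t/6$ times between times $T/4$ and $t$. Since $1/500<e^{-6}$, the claimed bounds hold on $[T/2,T]$.

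We continue by induction on $t\ge T$. Suppose that the sink odds are at most $e^{-t}\le\kappa$ and the path odds are at most $4/f$. The factor for an active sink node is then at most $2\kappa e^L=1/500$, so the same count of active steps gives the sink bound at time $t+1$. Also $o_s/\beta\le1/8$, so \eqref{eq:halve} preserves the bound $4/f$.
\end{proof}

The next lemma makes the squaring of waiting times precise.

\begin{lemma}\label{lem:square}
Let $\Lambda=32(L+1)$, $T_2=T$ and $T_{l+1}=T_l^2/\Lambda$. Then
\[
o_{v_k}(t)\le e^{-t}\qquad\text{for }2\le l\le k\le m\text{ and }T/2\le t\le T_l .
\]
Moreover, $T_l\ge2^{2^{l-2}}$.
\end{lemma}

\begin{proof}
By \eqref{eq:T1}, $T\ge2\Lambda$. So $T_l=\Lambda(T/\Lambda)^{2^{l-2}}$ is increasing and at least $2^{2^{l-2}}$.

The case $l=2$ is Lemma~\ref{lem:suppress}. Assume the claim for $l$, and let $k\ge l+1$. During $[T_l/2,T_l]$, all neighbors of $v_k$ have odds at most $e^{-T_l/2}$. By \eqref{eq:jensen}, each active step in this interval multiplies $o_{v_k}$ by at most $e^{L-T_l/2}\le e^{-T_l/4}$. There are at least $T_l/4-2\ge T_l/8$ such steps before time $\lfloor T_l\rfloor$. Hence
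\[
o_{v_k}(\lfloor T_l\rfloor)\le e^{-T_l^2/32}.
\]
At all later times the neighbors of $v_k$ have odds at most $1$, so a step multiplies $o_{v_k}$ by at most $e^L$. For $\lfloor T_l\rfloor\le t\le T_{l+1}$ we obtain $o_{v_k}(t)\le e^{Lt-T_l^2/32}\le e^{-t}$. Earlier times are covered by the induction hypothesis.
\end{proof}

Put $T^*=2^{2^n}$, so that $T^*\le T_{n+2}$. It remains to show that the iterates are far from stationary up to time $T^*$, and that the run makes substantial progress afterwards. Both arguments use the following two inequalities. If $t\ge t_0$ and $uv$ is an edge of weight $1$ with $u$ a path node, then
\begin{equation}\label{eq:front}
E_{uv}(t)\ge\frac{c\,y_u(t)\,y_v(t)}{2\,\bar x(t-1)},\qquad x_u(t)\ge\omega\min\{1,E_{uv}(t)\}.
\end{equation}
For the first, note that $Q_{uv1}=d_ud_vy_uy_v/(N\bar x(t-1))$, while \eqref{eq:Q} and Lemma~\ref{lem:heavy} give $Q_{uv2}\le d_ud_v/(Nc/2)$. For the second, note that $x_u\ge p_{uv}/(f+2)$ and $p_{uv}\ge\frac12\min\{1,E_{uv}\}$.

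\begin{lemma}\label{lem:res}
If $t_0\le t\le T^*$ and $\bar x(t-1)\le\gamma$, then $\res(t)>1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:heavy}(a), $t>T$. Suppose that $\res(t)\le1$. Since $g_{u1}=x_u/y_u$, every node has $y_u\ge x_u/2$ at time $t$. The source lies in $S$, so $x_{v_0}\ge\omega$.

Let $v=v_{k-1}$ and $u=v_k$, and suppose that $x_v\ge\omega$. If $E_{uv}<1$, then \eqref{eq:front} gives
\[
x_u\ge\omega E_{uv}\ge\frac{c\,\omega^2}{8\gamma}\,x_u>x_u,
\]
which is impossible. So $E_{uv}\ge1$ and $x_u\ge\omega$. By induction, the last path edge has $E\ge1$. But Lemma~\ref{lem:square} gives $E\le e^{L-2t}<1$ for that edge, a contradiction.
\end{proof}

\begin{lemma}\label{lem:gap}
Suppose that $T^*\ge\max\{T,t_1\}$ and $e^{L-T^*}<\omega/9$. Then $D(T^*)-\lim_{t\to\infty}D(t)\ge n/288$.
\end{lemma}

\begin{proof}
We first show that every path node eventually has $x_u\ge\omega$ at all times. For $t\ge t_1$ we have $\beta(t)\le2\gamma$ and $o_{v_0}(t)\ge\omega$. Suppose that $o_{v_{k-1}}\ge\omega$ from some time on, and let $u=v_k$. From that time on, \eqref{eq:front} gives
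\[
x_u\ge\omega\min\{1,\ \omega\,o_u/(2\gamma)\}\ge\min\{\omega,\,2o_u\}.
\]
An active step replaces $o_u$ by a value at least $x_u$. Since $o_u>0$, both $o_u$ and $x_u$ eventually stay at or above $\omega$. The claim follows by induction on $k$.

Put $h_u=\sqrt{y_u/\omega}$. Say that $u$ \emph{jumps} if $|h_u(t+1)-h_u(t)|\ge1/6$ for some $t\ge T^*$. Divide $v_{n+2},\dots,v_{3n+1}$ into $n$ adjacent pairs. We claim that each pair $\{u,v\}$ contains a node that jumps. Suppose not.

By Lemma~\ref{lem:odds}(b) and \eqref{eq:Q}, $y_u(t)$ equals either $x_u(t-1)$ or $x_u(t-2)\,\bar x(t-1)/\bar x(t-2)$, according to whether $u$ was active at step $t-1$. In both cases $y_u(t)\le e^Lo_u(t)$. So Lemma~\ref{lem:square} gives $h_u(T^*),h_v(T^*)<1/3$. On the other hand, for large $t$ each of $h_u,h_v$ is at least $1$ after every active step, and hence is always at least $5/6$.

Let $t>T^*$ be the first time at which both are at least $1/3$, and name the nodes so that $h_u(t-1)<1/3$. At times $t$ and $t+1$ both are at least $1/6$. At these two times \eqref{eq:front} gives
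\[
E_{uv}\ge\frac{c\,\omega^2}{2\gamma\cdot6^4}\ge1,\qquad\text{and so}\qquad x_u\ge\omega .
\]
The node $u$ is active at step $t$ or $t+1$, so $h_u\ge1$ at time $t+1$ or $t+2$. Without a jump, however, $h_u<1/3+3/6$ at both times. This proves the claim.

Average the row and column versions of Lemma~\ref{lem:descent} and sum over $t\ge T^*$. A path node has $Q_{u1}=d_u\omega h_u^2$ with $d_u\omega\ge1/4$. So each of the $n$ jumps contributes at least $\frac12\cdot\frac14\cdot\frac1{36}=\frac1{288}$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$ and a distribution $\mu$ on $(0,\infty)$ with bounded density and finite mean. Put $\tau=1$ if $\mu$ is supported on a compact subset of $(0,\infty)$, and $\tau=\log n$ otherwise. There is a constant $C$ such that, for all large $n$, there is a nonnegative integer matrix $V$ with at most $Cn$ nonzero entries and total count $N\le Cn\tau^2$ that has the following property.

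Run EM or the Lee--Seung updates on $V$ at rank two, from factors with independent entries of law $\mu$. Then with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] $\res(t)\ge1/(C\tau)$ for all $1\le t\le2^{2^n}$.
\item[(b)] $\res(t)>1$ for all $C\tau\le t\le2^{2^n}$.
\item[(c)] $D(t)-\lim_{t'\to\infty}D(t')\ge n/288$ for all $t\le2^{2^n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are $O(n)$ initial entries. By the density bound and Markov's inequality, they all lie in $[n^{-2},n^2]$ with probability $1-O(1/n)$. In that case we may take $\rho=n^8$. If $\mu$ has compact support in $(0,\infty)$, we may take $\rho$ constant. So we can choose $T=\Theta(\tau)$, and \eqref{eq:size} gives $N=O(nT^2)$.

For large $n$, the bound on the initial odds and the conclusions of Lemma~\ref{lem:start} hold together with probability at least $1-\delta$. Part (a) follows from Lemma~\ref{lem:start}(c) for $t\le t_0$, and from Lemmas~\ref{lem:heavy}(c) and~\ref{lem:res} afterwards. Part (b) follows from Lemmas~\ref{lem:heavy}(b) and~\ref{lem:res}. The hypotheses of Lemma~\ref{lem:gap} hold for large $n$, and $D$ is nonincreasing, which gives (c).
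\end{proof}

\section{Comparison with Smoothed EM}

Implementations often add a small pseudo-count to the expected counts. The usual descent argument shows that this rules out the behavior in Theorem~\ref{thm:main}(a), on every input.

\begin{proposition}
Let $V$ and $r$ be arbitrary, let $\varepsilon\in(0,1]$, and put $B=r\max\{|I|,|J|\}$. Run EM from any positive start, with $R_{ija}$ replaced in the update by $R_{ija}+\alpha$, where $\alpha=\varepsilon N/(r|I||J|)$. Within $1+36B\varepsilon^{-3}\log(2B/\varepsilon)$ steps it produces a point that, rescaled to total mass $N$, has $\res\le3\varepsilon$ for the original objective.
\end{proposition}

\begin{proof}
For $t\ge1$ the total mass is $M=(1+\varepsilon)N$, and every $Q_{ua}$ is at least $\varepsilon N/B$. Hence $Q_{ija}/M\ge(\varepsilon/(2B))^2$. The function
\[
F=-\sum_{ij}V_{ij}\log(P_{ij}/M)-\alpha\sum_{ija}\log(Q_{ija}/M)
\]
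therefore lies between $0$ and $4N\log(2B/\varepsilon)$. The proof of Lemma~\ref{lem:descent}, with $R+\alpha$ in place of $R$, shows that a step lowers $F$ by at least $\KL(Q^+\|Q)$. If some $g_{ua}>1+\varepsilon$, then $Q^+_{ua}\ge(1+\varepsilon)Q_{ua}$, and the decrease is at least
\[
(\sqrt{1+\varepsilon}-1)^2\,\varepsilon N/B\ \ge\ \varepsilon^3N/(9B).
\]
This can happen at most $36B\varepsilon^{-3}\log(2B/\varepsilon)$ times. Rescaling multiplies each $g_{ua}$ by $1+\varepsilon$, and $(1+\varepsilon)^2\le1+3\varepsilon$.
\end{proof}

\section{Conclusion}

Randomly initialized EM for PLSA and the Kullback--Leibler Lee--Seung updates can need doubly exponentially many steps, both to become approximately stationary and to approach their own limiting objective value. Two topics and a sparse matrix of nearly linear total count suffice. Pseudo-counts reduce the worst-case time for EM to reach approximate stationarity to a polynomial.

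The proof relies on zeros in the data and on the form of the Kullback--Leibler update. It does not cover strictly positive matrices or the Lee--Seung updates for squared error. We also do not know whether a doubly exponential number of steps always suffices.

\begin{thebibliography}{99}
\small
\bibitem{hofmann} T. Hofmann. Probabilistic latent semantic analysis. \emph{UAI}, 1999.
\bibitem{ls99} D. D. Lee and H. S. Seung. Learning the parts of objects by non-negative matrix factorization. \emph{Nature}, 401, 1999.
\bibitem{gg} E. Gaussier and C. Goutte. Relation between PLSA and NMF and implications. \emph{SIGIR}, 2005.
\bibitem{dlr} A. P. Dempster, N. M. Laird and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Royal Statist. Soc. B}, 39, 1977.
\bibitem{ls01} D. D. Lee and H. S. Seung. Algorithms for non-negative matrix factorization. \emph{Advances in Neural Information Processing Systems 13}, 2001.
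\bibitem{wu} C. F. J. Wu. On the convergence properties of the EM algorithm. \emph{Ann. Statist.}, 11, 1983.
\bibitem{fs} L. Finesso and P. Spreij. Nonnegative matrix factorization and I-divergence alternating minimization. \emph{Linear Algebra Appl.}, 416, 2006.
\bibitem{kks} F. Kunstner, R. Kumar and M. Schmidt. Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. \emph{AISTATS}, 2021.
\bibitem{gz} E. F. Gonzalez and Y. Zhang. Accelerating the Lee--Seung algorithm for nonnegative matrix factorization. Technical report, Rice University, 2005.
\bibitem{ck} E. C. Chi and T. G. Kolda. On tensors, sparsity, and nonnegative factorizations. \emph{SIAM J. Matrix Anal. Appl.}, 33, 2012.
\bibitem{lin} C.-J. Lin. On the convergence of multiplicative update algorithms for nonnegative matrix factorization. \emph{IEEE Trans. Neural Networks}, 18, 2007.
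\bibitem{th} N. Takahashi and R. Hibi. Global convergence of modified multiplicative updates for nonnegative matrix factorization. \emph{Comput. Optim. Appl.}, 57, 2014.
\bibitem{cls} H. Chen, J. Li and A. M.-C. So. Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073, 2024.
\bibitem{vattani} A. Vattani. $k$-means requires exponentially many iterations even in the plane. \emph{Discrete Comput. Geom.}, 45, 2011.
\bibitem{jin} C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. \emph{NeurIPS}, 2016.
\bibitem{dwivedi} R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan and B. Yu. Singularity, misspecification and the convergence rate of EM. \emph{Ann. Statist.}, 48, 2020.
\bibitem{xfd} W. Xu, M. Fazel and S. S. Du. Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. \emph{NeurIPS}, 2024.
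\bibitem{du} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos and A. Singh. Gradient descent can take exponential time to escape saddle points. \emph{NeurIPS}, 2017.
\bibitem{zuo} S. Zuo. Notes on worst-case inefficiency of gradient descent even in $\mathbb R^2$. arXiv:2008.07513, 2020.
\bibitem{li} G. Li, Y. Wei, Y. Chi, Y. Gu and Y. Chen. Softmax policy gradient methods can take exponential time to converge. \emph{COLT}, 2021.
\end{thebibliography}

\end{document}
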